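\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{OPT}_q}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\mm}{\bar m}
\newcommand{\adv}{\mathrm{Adv}}

\begin{document}

\begin{center}
{\LARGE\bf A Parity Dichotomy for Robust Mean Estimation\\[4pt] in $\ell_q$ Norms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we study a question left open by Prasad, Balakrishnan and Ravikumar: can the mean of heavy-tailed, contaminated data be estimated efficiently in $\ell_q$ norms? For distributions on $\R^p$ with covariance at most the identity and $2\le q<\infty$, the minimax error is of order $p^{1/q}/\sqrt n+\sqrt{\log(1/\delta)/n}+\sqrt\epsilon$. We find that the answer depends on whether $q$ is an even integer. For every even $q$, a polynomial-time sample-pruning estimator attains this rate, up to a factor $\sqrt{\log p}$ in the first term only, with no assumption beyond second moments. For every other finite $q>2$, we prove a low-degree lower bound, which predicts that polynomial-time estimators lose a power of the dimension, even on uncontaminated data. For instance, at a small constant contamination level, $\sqrt p\log p$ samples suffice for efficient estimation in $\ell_4$. In $\ell_3$ the lower bound holds up to $p^{3/4-o(1)}$ samples, although $p^{2/3}$ suffice statistically.
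\end{abstract}

\section{Introduction}

When a data set has more variables than observations, its mean cannot be estimated accurately in the Euclidean norm. It can still be estimated in an $\ell_q$ norm with $q>2$. These norms tolerate many small coordinate errors and penalize large ones, and on Gaussian data in $\R^p$ the sample mean is accurate in $\ell_q$ after only about $p^{2/q}$ observations.

We ask whether a polynomial-time estimator can keep this advantage when the data contain outliers. We consider the two standard models for them.

\paragraph{Heavy Tailed Model.} Here $x_1,\dots,x_n$ are drawn independently from a distribution $P$ with mean $\mu$, of which we know only that its covariance satisfies $\Sigma\preceq\sigma^2I$. The aim is to match, at confidence $1-\delta$, the error of the sample mean on Gaussian data. In the Euclidean norm this was achieved by Lugosi and Mendelson~\cite{LM19a}, and in polynomial time by Hopkins~\cite{Hop20}. There are also estimators for general norms~\cite{LM19b,DL22b,BM25}, but they are not known to be computable in polynomial time.

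\paragraph{Huber's $\epsilon$-Contamination Model.} Here the samples come from $(1-\epsilon)P+\epsilon Q$ for an arbitrary $Q$~\cite{Hub64}. More generally, a sample is \emph{$\epsilon$-corrupted} if an adversary has inspected it and replaced at most $\epsilon n$ of its points. Following~\cite{DKK16,LRV16}, efficient estimators are now known that are simultaneously optimal in both models for the Euclidean norm~\cite{DL22a,DKP20,HLZ20}. For $2\le q<\infty$, the corresponding benchmark is the minimax rate
\begin{equation}\label{eq:opt}
\opt:=\sigma\Big(\frac{p^{1/q}}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{n}}+\sqrt\epsilon\Big).
\end{equation}

Prasad, Balakrishnan and Ravikumar~\cite{PBR19} treated the two models with a single sample-pruning estimator, and asked for efficient estimators in other $\ell_q$ norms. Under $\Sigma\preceq\sigma^2I$, the case $q\le2$ follows from the Euclidean results and H\"older's inequality. The case $q=\infty$ is solved by the coordinate-wise median-of-means. For $2<q<\infty$ both methods lose a power of $p$: the Euclidean guarantee has $\sqrt{p/n}$ as its first term, and the coordinate-wise estimator has bias $p^{1/q}\sqrt\epsilon$. The obvious analogue of the Euclidean algorithms would replace the top eigenvector by a maximizer of a $2\to q$ operator norm, which is believed to be hard to approximate~\cite{BBH12}. To our knowledge, no efficient estimator was known to come within polylogarithmic factors of~\eqref{eq:opt} for any fixed $2<q<\infty$.

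\paragraph{Contributions.} We show that this range splits in two.
\begin{itemize}
\item If $q$ is an even integer, a polynomial-time estimator attains~\eqref{eq:opt} in both models simultaneously, up to a factor $\sqrt{\log p}$ in the first term (Theorem~\ref{thm:main}). It prunes the sample using coordinate-wise products of $q/2$ differences of data points. The analysis rests on a uniform bound for such products that needs only second moments and allows dependent coordinates (Theorem~\ref{thm:product}).
\item If $q>2$ is not an even integer, any estimator that comes within a small power of $p$ of~\eqref{eq:opt} solves a testing problem on which all polynomials of degree $n^{\Omega(1)}$ fail (Theorem~\ref{thm:hard}). This holds for uncontaminated heavy-tailed data at high confidence, and also for corrupted Gaussian data at constant confidence.
\end{itemize}
The algorithm, the reduction and the bound on polynomials are unconditional. The step from polynomials to all efficient algorithms is conjectural, and we state the required assumption in Section~\ref{sec:hard}.

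\paragraph{Related Works.} Steinhardt, Charikar and Valiant~\cite{SCV18} gave efficient robust estimators in $\ell_q$ for $q\le2$ under a variance assumption adapted to the norm, using the semidefinite relaxation that we also use. Passing to tensors to bound the $2\to4$ norm of a random matrix is an idea of Barak et al.~\cite{BBH12}. See~\cite{DHPT25} for certificates with other exponents, \cite{HT26} for worst-case approximation within polynomial factors, and~\cite{Rud12} for row products of matrices with independent entries.

Our algorithm borrows randomized removal from~\cite{XCM13,PBR19}, the use of bucket means from~\cite{DL22a,DKP20}, and coordinate-wise clipping from~\cite{DKLP22}. Cherapanamjeri and Lee~\cite{CL24} used isoperimetry to turn robustness into high confidence, as we do. Our lower bound uses the moment-matching device of~\cite{DKS17} and a low-degree calculation in the style of~\cite{dKNS20,MW21}. Dependent outliers that cancel a second-moment signal appear in robust mean testing~\cite{CHLLN23}. Georgiev and Hopkins~\cite{GH22} transferred hardness from robust estimation to high-confidence private estimation.

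\paragraph{Notation and some definitions.} Products of vectors are coordinate-wise, and are written $u\circ v$ or $\prod_lu_l$. For a matrix, $\|\cdot\|_2$ is the operator norm. The exponent $q$ is fixed throughout. The constants $c,C$, and those hidden in $\lesssim$, depend only on $q$ or on the orders $m,\mm$ introduced below. An estimator draws its internal randomness after the adversary has acted.

\section{Clipped Bucket Means}\label{sec:clip}

In this section, we describe the preprocessing shared by our estimators and the two properties of it that we need. Let $\sigma^2$ be a known upper bound on $\max_j\Sigma_{jj}$. The procedure $\textsc{Clip}(M,N,K)$, with $K\ge1$, has three steps.
\begin{enumerate}
\item Split the sample into $M$ \emph{groups} of $N$ \emph{buckets}, each bucket of size $b=\lfloor n/(MN)\rfloor$, and average within buckets. Put $s=\sigma/\sqrt b$ and $\tau=s\sqrt K$.
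\item For each coordinate $j$, let $a_j$ be the median of the $MN$ bucket means, rounded to the nearest multiple of $s$.
\item Project each bucket mean onto the box $\prod_j[a_j-5\tau,a_j+5\tau]$. Call the results $y_{l,i}$, for $l\in[M]$ and $i\in[N]$.
\end{enumerate}
An exhaustive search over subsets of these points attains the benchmark for every $q$.

\begin{theorem}\label{thm:stat}
Let $2\le q<\infty$, $\Sigma\preceq\sigma^2I$ and $\epsilon+\log(2p/\delta)/n\le c$. There is an estimator which, given an $\epsilon$-corrupted sample, satisfies $\|\hmu-\mu\|_q\lesssim\opt$ with probability at least $1-\delta$.
\end{theorem}
{\bf Remark: } This result is in the spirit of~\cite{LM19b,BM25}, and we include its short proof to fix the benchmark. The rate is optimal for $\delta\le1/4$. Its first term is forced by the Gaussian location model, and the other two by two-point arguments in a single coordinate (see, for instance,~\cite{MVS24}).

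\medskip
To avoid the search when $q=2m$, we use the identity $\|u\|_q^q=\|u\circ\dots\circ u\|_2^2$, with $m$ factors. Choosing one bucket from each of $m$ groups gives $N^m$ products. If these behaved like independent samples, Euclidean methods would apply as soon as $N^m\ge p$, that is, $N\ge p^{2/q}$. The products are in fact strongly dependent, and clipping can greatly increase the operator norm of a covariance matrix. The next theorem shows that these two effects cost only a logarithm.

Call a product of closed intervals $B$ \emph{admissible} if $[-\tau,\tau]^p\subseteq B\subseteq[-9\tau,9\tau]^p$.

\begin{theorem}\label{thm:product}
Let $\xi_{l,i}$, for $l\in[m]$ and $i\in[N]$, be i.i.d.\ centered vectors in $\R^p$ with covariance $\Gamma$, where $\max_j\Gamma_{jj}\le s^2$. Suppose $K=N/\log(2pN)\ge1$ and $\tau=s\sqrt K$. Let $c_{l,i}$ be the projection of $\xi_{l,i}$ onto a fixed admissible box. Then with probability at least $1/2$,
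\[
\sup_{\|v\|_2\le1}\frac1{N^m}\sum_{i_1,\dots,i_m}\big|\ip{v}{c_{1,i_1}\circ\dots\circ c_{m,i_m}}\big|
\lesssim\Big(s^{2m-2}\|\Gamma\|_2+K^{-m}\sum_j\Gamma_{jj}^m\Big)^{1/2}.
\]
\end{theorem}

\section{Efficient Estimators}\label{sec:eff}

In this section, we turn Theorem~\ref{thm:product} into an algorithm. Since $\mu$ is unknown, we multiply differences of points. Let $S=(S_1,\dots,S_M)$ be the sets of buckets that currently survive in each group. A \emph{tuple of order $m$}, denoted $J$, consists of a set $A$ of $m$ groups and an ordered pair $i_l,i_l'\in S_l$ for each $l\in A$. Define
\[
z_J=\prod_{l\in A}(y_{l,i_l}-y_{l,i_l'}),\qquad
\Lambda_m(S)=\max_{\|v\|_2=1}\sum_J|\ip{v}{z_J}|,
\]
where the sum is over all tuples of order $m$. A direction that attains half of $\Lambda_m(S)$ can be found by semidefinite programming (see Appendix~\ref{app:main}).

Algorithm~\ref{alg} repeatedly finds such a direction, samples a tuple according to its score, and deletes the buckets in it. It does not make any single group mean accurate. It ensures instead that few groups err in the same coordinates, so that their coordinate-wise median is accurate.

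\begin{algorithm}[ht]
\caption{Product Filtering Estimator}\label{alg}
\begin{algorithmic}
\Function{ProductFilter}{$\{x_i\}_{i=1}^n$, $\sigma$, $\epsilon$, $\delta$, top order $\mm$}
\State Let $M=4\mm-3$, $N=\lceil C(\epsilon n+\log(2p/\delta))\rceil$ and $T=\lfloor N/(8\mm)\rfloor$.
\State Compute $\{y_{l,i}\}$ by $\textsc{Clip}(M,N,N/\log(2pN))$. Set $S_l=[N]$ for all $l$.
\For{$m=1,\dots,\mm$}
\For{$T$ steps, or until all $z_J$ of order $m$ vanish}
\State Find a unit vector $v$ with $\sum_J|\ip{v}{z_J}|\ge\Lambda_m(S)/2$.
\State Sample a tuple $J$ of order $m$ with probability proportional to $|\ip{v}{z_J}|$.
\State Delete the buckets of $J$ from $S$.
\EndFor
\EndFor
\State Let $\hmu_l$ be the mean of $\{y_{l,i}:i\in S_l\}$.
\State \Return the coordinate-wise median of $\hmu_1,\dots,\hmu_M$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $P$ have mean $\mu$ and covariance $\Sigma$ with $\max_j\Sigma_{jj}\le\sigma^2$, and suppose $\epsilon+\log(2p/\delta)/n\le c$. Given an $\epsilon$-corrupted sample, Algorithm~\ref{alg} runs in time $O(np)+pN^{O(\mm)}$. With probability at least $1-\delta$, simultaneously for $q=2,4,\dots,2\mm$,
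\[
\|\hmu-\mu\|_q\lesssim\Big(\sum_j\Sigma_{jj}^{q/2}\Big)^{1/q}\sqrt{\frac{\log(2p)}{n}}
+\sigma^{1-2/q}\|\Sigma\|_2^{1/q}\sqrt{\epsilon+\frac{\log(2p/\delta)}{n}}.
\]
\end{theorem}
{\bf Remark: } The first coefficient is, up to constants, the expected $\ell_q$ norm of a $\cN(0,\Sigma)$ vector. The second is the interpolation bound on $\|\Sigma^{1/2}\|_{2\to q}$, which is attained when $\Sigma$ is block diagonal with blocks $\sigma^2\one\one^T$. The algorithm does not need to know $\|\Sigma\|_2$.

\subsection{Heavy-Tailed Estimation}

Taking $\epsilon=0$ gives a nearly sub-Gaussian estimator for every even exponent.

\begin{corollary}\label{cor:heavy}
Suppose $q=2\mm$, $\Sigma\preceq\sigma^2I$ and $n\ge C\log(2p/\delta)$. Given $n$ i.i.d.\ samples, with probability at least $1-\delta$,
\[
\|\hmu-\mu\|_q\lesssim\sigma p^{1/q}\sqrt{\frac{\log(2p)}n}+\sigma\sqrt{\frac{\log(1/\delta)}n}.
\]
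\end{corollary}

\subsection{Huber's $\epsilon$-contamination}

By Bernstein's inequality, a sample from Huber's model has at most $2\epsilon n+3\log(2/\delta)$ outliers with probability $1-\delta/2$. Running Algorithm~\ref{alg} with this budget gives the following.

\begin{corollary}\label{cor:huber}
Suppose $q=2\mm$, $\Sigma\preceq\sigma^2I$ and $\epsilon+\log(2p/\delta)/n\le c$. Given $n$ samples from $(1-\epsilon)P+\epsilon Q$, with probability at least $1-\delta$,
\[
\|\hmu-\mu\|_q\lesssim\opt+\sigma p^{1/q}\sqrt{\frac{\log(2p)}n}.
\]
\end{corollary}
{\bf Remark: } The bias and the deviation term are both optimal. The whole bound is optimal whenever $\epsilon n+\log(1/\delta)\ge p^{2/q}\log(2p)$.

\section{Lower Bounds for the Remaining Norms}\label{sec:hard}

In this section, $q>2$ is finite and not an even integer. We write
\[
q=2m+2-2\lambda\quad(m\in\mathbb N,\ 0<\lambda<1),\qquad a^*=m+1-\frac{2\lambda}{1+\lambda},
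\]
so that $m<a^*<q/2$. We take $p=\lfloor n^a\rfloor$ with $a^*<a\le q/2$. In this regime the minimax error is $O(\sigma)$ by Theorem~\ref{thm:stat}.

\subsection{A Testing Problem}

Algorithm~\ref{alg} notices a hidden shift of the mean when an even moment of its coordinates exceeds what sampling noise would produce. We therefore look for a shift whose coordinates have the same low moments as noise, but a large $q$-th absolute moment.

\begin{lemma}\label{lem:nu}
There is $c_m\in(0,1]$ such that for every $B\ge1$ there is a probability measure
\[
\nu=\cN(0,1/2)+\frac{c_m}{2B^{2m}}(\delta_B+\delta_{-B})-h(x)\one_{[-1,1]}(x)\,dx,\qquad \sup_{[-1,1]}|h|\le\frac15,
\]
whose first $2m+1$ moments agree with those of $\cN(0,1/2)$.
\end{lemma}

Let $k\le n/4$, $\eta=k/n$ and $u=\one/\sqrt n$. For a set $S\subset[n]$ of size $k$, let $f=(\one_S-\eta\one)/\sqrt{\eta(1-\eta)n}$, a unit vector orthogonal to $u$. We define two distributions on $n\times p$ matrices, whose rows are the samples.
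\begin{itemize}
\item Under $\QQ$, the columns are independent with law $\cN(0,I+uu^T)$.
\item Under $\PP$, we draw $S$ uniformly and $\beta_1,\dots,\beta_p$ independently from $\nu$. The columns are then independent, and column $j$ has law $\cN(\beta_jf,\ I+uu^T-\frac12ff^T)$.
\end{itemize}
Under $\QQ$ the rows are a Gaussian sample with a small random mean. Under $\PP$, as we will show, the rows outside $S$ are a Gaussian sample whose mean is large in $\ell_q$. The rows in $S$ are dependent outliers that conceal this mean.

\subsection{Hardness in Both Models}

The degree-$D$ advantage $\adv_D$ is the supremum of $\E_\PP F/\sqrt{\E_\QQ F^2}$ over nonzero polynomials $F$ of degree at most $D$ in the entries of the matrix. Constant polynomials give the value $1$.

\begin{theorem}\label{thm:hard}
Let $a^*<a\le q/2$, $p=\lfloor n^a\rfloor$ and $0<\rho<(1+\lambda)(a-a^*)/(2q)$. There are $\gamma>0$ and choices of $k$ and $B$ for which the following hold as $n\to\infty$.
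\begin{enumerate}
\item[(a)] $\adv_D=1+o(1)$ for $D=n^\gamma$.
\item[(b)] Suppose that, on i.i.d.\ samples from every $P$ with $\Sigma\preceq2I$, an estimator satisfies $\|\hmu-\mu\|_q\le n^\rho$ with probability at least $1-\exp(-n^{1-\gamma})$. Then the test $\|\hmu\|_q>2n^\rho$ distinguishes $\PP$ from $\QQ$ with error probabilities $o(1)$.
\item[(c)] Suppose that, on $n^{-\gamma}$-corrupted samples from every $\cN(\mu,I)$, an estimator satisfies $\|\hmu-\mu\|_q\le n^\rho$ with probability at least $2/3$. Then the same test has error probabilities at most $1/3+o(1)$.
\end{enumerate}
\end{theorem}

Given (a), the low-degree heuristic~\cite{Hop18,KWB19} predicts that no polynomial-time test distinguishes $\PP$ from $\QQ$ with constant advantage. \emph{This prediction, for this pair of distributions, is our hardness assumption.} The heuristic is not valid for all problems~\cite{HW21,BHJK25}. Our instance is a non-Gaussian component problem with Gaussian noise in every direction, a standard setting for it. Under the assumption, neither estimator in Theorem~\ref{thm:hard} can run in polynomial time.

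Algorithm~\ref{alg} limits how large this gap can be.

\begin{corollary}\label{cor:interp}
Let $p=\lfloor n^a\rfloor$ with $m\le a\le q/2$, let $\Sigma\preceq\sigma^2I$, and suppose $\epsilon+\log(2p/\delta)/n\le c$. Given an $\epsilon$-corrupted sample, Algorithm~\ref{alg} with $\mm=m+1$ satisfies $\|\hmu-\mu\|_q\lesssim\sigma n^{\lambda(a-m)/q}\sqrt{\log n}$ with probability at least $1-\delta$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Samples needed for error $O(\sigma)$ in $\ell_q$ on $\epsilon$-corrupted data, for a small constant $\epsilon$. The two lower bounds in the last row are conditional. The cases $q=2$ and $q=\infty$ were known.}
\label{tab}
\smallskip
\begin{tabular}{@{}lcccccc@{}}
\toprule
 & $q=2$ & $q=3$ & $q=4$ & $q=5$ & $q=6$ & $q=\infty$\\ \midrule
Any estimator & $p$ & $p^{2/3}$ & $p^{1/2}$ & $p^{2/5}$ & $p^{1/3}$ & $\log p$\\
Polynomial time & $p$ & $\ge p^{3/4-o(1)}$ & $\lesssim p^{1/2}\log p$ & $\ge p^{3/7-o(1)}$ & $\lesssim p^{1/3}\log p$ & $\log p$\\
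\bottomrule
\end{tabular}
\end{table}

\paragraph{Discussion.} Table~\ref{tab} summarizes the results. At the statistical threshold $n=p^{2/q}$, and under our assumption, the best polynomial-time error lies between $n^{\lambda(1-\lambda)/(2q)-o(1)}$ and $n^{\lambda(1-\lambda)/q+o(1)}$. Both exponents vanish exactly at the even integers.

\section{Conclusion}

We gave a polynomial-time estimator that is nearly optimal against heavy tails and contamination in every even $\ell_q$ norm, together with low-degree lower bounds for all other finite $q>2$. Under the hardness assumption, the minimax rate for $\Sigma\preceq\sigma^2I$ is therefore attainable in polynomial time, up to logarithms, precisely when $q\le2$, $q$ is an even integer, or $q=\infty$.

Several questions remain. We do not know whether the factor $\sqrt{\log p}$ can be removed for $q\ge4$, nor the exact size of the gap for the other exponents. Our lower bounds need either high confidence or dependent outliers, so they leave open Huber's i.i.d.\ model at constant confidence. Finally, Algorithm~\ref{alg} handles about $N^q$ tuples, and a practical version would have to avoid listing them.

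\appendix

\section{Proofs}

Besides textbook inequalities, we use three published results.

\begin{fact}[Matrix Chernoff bound~\cite{Tro12}]\label{f:chernoff}
Let $X_i$ be independent positive semidefinite $p\times p$ matrices with $\|X_i\|_2\le R$ and $\|\sum_i\E X_i\|_2\le\omega$. Then $\Pr(\|\sum_iX_i\|_2\ge t)\le p\exp(-(t-2\omega)/R)$.
\end{fact}

\begin{fact}[{\cite[Proposition 2.1.1]{Tal95}}]\label{f:blow}
Let $E$ have measure at least $1/2$ in a product of $d$ probability spaces. A random point is at Hamming distance at least $t$ from $E$ with probability at most $2e^{-t^2/d}$.
\end{fact}

\begin{fact}[\cite{Nes98}]\label{f:nes}
Given a positive semidefinite matrix $W$, one can sample in polynomial time a sign vector $f$ with $\E f^TWf\ge(2/\pi-0.01)\max_gg^TWg$, where the maximum is over sign vectors.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:product}}

We first extend the matrix Chernoff bound to averages over products.

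\begin{lemma}\label{lem:ustat}
Let $H(\xi_1,\dots,\xi_m)$ take positive semidefinite $p\times p$ values, and let $H_A=\E[H\mid\xi_l,\ l\in A]$. Suppose $\|H_A\|_2\le\omega K^{|A|}$ almost surely for every $A\subseteq[m]$, where $K=N/\log(2pN)$. Then with probability at least $3/4$,
\[
\Big\|N^{-m}\sum_{i_1,\dots,i_m}H(\xi_{1,i_1},\dots,\xi_{m,i_m})\Big\|_2\le(2m+4)^m\omega .
\]
\end{lemma}
\begin{proof}
Put $D=2m+4$ and $L=\log(2pN)$. Let $0\le k\le m$, $A\subseteq\{k+1,\dots,m\}$ and $I=(i_l)_{l\in A}$. Define $U_k(A,I)$ as the average of $H_{[k]\cup A}$ over all choices of one vector from each of the groups $1,\dots,k$, with the argument $l\in A$ held at $\xi_{l,i_l}$. Let $E_k$ be the event that $\|U_k(A,I)\|_2\le D^k\omega K^{|A|}$ for all $A$ and $I$. Then $E_0$ holds almost surely, and $E_m$ is the claim.

Fix $k\ge1$, $A$ and $I$, and condition on all groups except the $k$-th. We have $U_k(A,I)=N^{-1}\sum_iX_i$, where the matrices $X_i=U_{k-1}(A\cup\{k\},(I,i))$ are conditionally i.i.d.\ with mean $U_{k-1}(A,I)$. Put $R=D^{k-1}\omega K^{|A|+1}$ and $X_i'=X_i\one\{\|X_i\|_2\le R\}$.

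If $\|U_{k-1}(A,I)\|_2\le R/K$, which is determined by the conditioning, then $\|\sum_i\E X_i'\|_2\le LR$. Fact~\ref{f:chernoff} then gives $\|\sum_iX_i'\|_2\le DLR$, except with probability $pe^{-(D-2)L}$. On $E_{k-1}$ this condition holds and $X_i'=X_i$ for all $i$. Since $DLR/N=D^k\omega K^{|A|}$, a union bound over the at most $m(2N)^m$ triples $(k,A,I)$ gives
\[
\Pr(E_m^c)\le\sum_{k=1}^m\Pr(E_{k-1}\setminus E_k)\le m(2N)^mp\,(2pN)^{-(2m+2)}\le\tfrac14.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We may assume $\Gamma\ne0$. Let $\xi_1,\dots,\xi_m$ be independent copies, let $c_l$ be their projections, and put $t_l=\xi_l-c_l$ and $z=\prod_lc_l$. Admissibility gives $|c_{lj}|\le\min(|\xi_{lj}|,9\tau)$ and $|t_{lj}|\le|\xi_{lj}|\one\{|\xi_{lj}|>\tau\}$. Hence
\begin{equation}\label{eq:tails}
\E c_{lj}^2\le\Gamma_{jj},\qquad \E t_{lj}^2\le\Gamma_{jj},\qquad \E|t_{lj}|\le\Gamma_{jj}/\tau\le\sqrt{\Gamma_{jj}/K}.
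\end{equation}
We will apply Lemma~\ref{lem:ustat} to $H=zz^T/g$ for a suitable weight $g$. This is a change of density, as in the Grothendieck--Pietsch factorization.

\textbf{Choice of the weight.} For $A\subseteq[m]$, let $\E_A$ denote expectation conditional on $(\xi_l)_{l\in A}$, and set
\[
w^A=\prod_{l\in A}c_l\circ\prod_{l\notin A}t_l,\qquad
\alpha^A_j=\E_A|w^A_j|,\qquad
g_A=K^{-|A|}\sum_j\alpha_j^A|w_j^A|.
\]
Let $g_0=s^{2m-2}\|\Gamma\|_2$ and $g=g_0+\sum_Ag_A$. By independence and~\eqref{eq:tails},
\[
\E g_A=K^{-|A|}\sum_j\E(\alpha_j^A)^2\le K^{-|A|}\sum_j\Gamma_{jj}^{|A|}(\Gamma_{jj}/K)^{m-|A|}=K^{-m}\sum_j\Gamma_{jj}^m .
\]
Thus $\E g\le g_0+2^mK^{-m}\sum_j\Gamma_{jj}^m$.

\textbf{Controlling $H_A$.} Fix $A$ and a unit vector $v$. Substituting $c_l=\xi_l-t_l$ for $l\notin A$ writes $z$ as a signed sum of at most $2^m$ products. One of them is $w^A$. By Cauchy--Schwarz,
\[
\frac{\ip{v}{w^A}^2}{g}\le K^{|A|}\sum_jv_j^2\frac{|w_j^A|}{\alpha_j^A},
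\qquad\text{so}\qquad
\E_A\frac{\ip{v}{w^A}^2}{g}\le K^{|A|}.
\]
Coordinates with $\alpha_j^A=0$ are omitted here, since $w_j^A=0$ almost surely for them.

Every other product has the form $\phi\circ\xi_l$ for some $l\notin A$, where $\phi$ does not involve $\xi_l$. The vector $\phi$ has $|A|$ factors bounded by $9\tau$, and $m-1-|A|$ further independent factors whose coordinates have second moment at most $s^2$. Therefore $\E_A\phi_j^2\le(81K)^{|A|}s^{2m-2}$. Using $g\ge g_0$ and integrating over $\xi_l$ first,
\[
\E_A\frac{\ip{v}{\phi\circ\xi_l}^2}{g}\le\frac{\|\Gamma\|_2}{g_0}\sum_jv_j^2\,\E_A\phi_j^2\le(81K)^{|A|}.
\]
Combining the products by Cauchy--Schwarz gives $\|H_A\|_2\le4^m81^mK^{|A|}$.

\textbf{Conclusion.} Write $z_I,g_I,H_I$ for the values at $(\xi_{1,i_1},\dots,\xi_{m,i_m})$. For every unit vector $v$,
\[
\Big(N^{-m}\sum_I|\ip{v}{z_I}|\Big)^2\le\Big(N^{-m}\sum_Ig_I\Big)\Big\|N^{-m}\sum_IH_I\Big\|_2 .
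\]
The first factor is at most $4\E g$ with probability $3/4$, by Markov's inequality. The second is $O(1)$ with probability $3/4$, by Lemma~\ref{lem:ustat}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\mu+\xi_{l,i}$ be the bucket means before corruption. They are i.i.d.\ with covariance $\Gamma=\Sigma/b$. The next lemma passes from a fixed box and constant probability to the data-dependent box and probability $1-\delta/2$.

\begin{lemma}\label{lem:good}
Fix $\mm\le M$ and $\beta\in(0,1/4]$, and let $V$ be the unit ball of some $\ell_r$ norm. Suppose that for each $m\le\mm$ and each admissible box, the projections $c_{l,i}$ of the $\xi_{l,i}$ satisfy
\[
\sup_{v\in V}N^{-m}\sum_{i_1,\dots,i_m}|\ip{v}{c_{1,i_1}\circ\dots\circ c_{m,i_m}}|\le R_m
\]
with probability at least $1/2$. Let $N\ge C(\epsilon n+\log(2p/\delta))$ with $C=C(M,\beta)$. Then, with probability at least $1-\delta/2$, we can mark at most $\beta N$ buckets as \emph{bad}, and the rest as \emph{good}, so that for every set $A$ of $m\le\mm$ groups,
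\begin{equation}\label{eq:good}
\sup_{v\in V}N^{-m}\sum_{(i_l)_{l\in A}\ \mathrm{all\ good}}\Big|\Big\langle v,\prod_{l\in A}(y_{l,i_l}-\mu)\Big\rangle\Big|\le8R_m .
\end{equation}
\end{lemma}
\begin{proof}
In a given coordinate, $|\xi_{l,i}|$ exceeds $3s$ with probability at most $1/9$. By Hoeffding's inequality, except with probability $pe^{-N/30}$, this happens for at most a quarter of the buckets in every coordinate. Fewer than a quarter of the buckets are corrupted. Each median is therefore within $3s$ of $\mu_j$, and $|a_j-\mu_j|\le3.5s$.

There are at most eight multiples of $s$ within $3.5s$ of $\mu_j$, and $\tau\ge s$. Hence there are eight deterministic admissible boxes $B_1,\dots,B_8$ with the following property. For every $j$, the interval $[a_j-5\tau,a_j+5\tau]-\mu_j$ is the $j$-th side of $B_{\kappa(j)}$ for some $\kappa(j)$.

There are at most $2^{M+3}$ pairs $(A,\kappa)$. For each pair, apply Fact~\ref{f:blow} with $t=\beta N/2^{M+4}$ to the event in the hypothesis, for the groups $A$ and the box $B_\kappa$. Except with probability $2e^{-t^2/(MN)}$, this event can be reached by changing at most $t$ buckets. All summands are nonnegative, so the bound $R_m$ holds for the sum over the unchanged buckets. Mark as bad the buckets changed for some pair, and the corrupted buckets. For large $C$ there are at most $\beta N$ of them, and the total failure probability is at most $\delta/2$.

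Finally, split $v\in V$ as $\sum_\kappa v^\kappa$, where $v^\kappa\in V$ keeps the coordinates with $\kappa(j)=\kappa$. For a good bucket, $y_{l,i}-\mu$ agrees on those coordinates with the projection of $\xi_{l,i}$ onto $B_\kappa$. The triangle inequality gives~\eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $C$ and then small $c$, we have $K=N/\log(2pN)\ge1$, $T\ge N/(10\mm)$ and $b\ge n/(2MN)$. Apply Theorem~\ref{thm:product} and Lemma~\ref{lem:good} with $V$ the Euclidean ball, $\beta=1/(40\mm)$ and
\[
R_m^2=C'\Big(s^{2m-2}\|\Gamma\|_2+K^{-m}\sum_j\Gamma_{jj}^m\Big).
\]
Condition on data for which~\eqref{eq:good} holds. There are at most $T/4$ bad buckets.

\textbf{Finding directions.} By duality, $\Lambda_m(S)=\max_f\|\sum_Jf_Jz_J\|_2$, where $f$ ranges over sign vectors. Apply Fact~\ref{f:nes} to the Gram matrix of the $z_J$. The sampled value never exceeds the maximum, so $\|\sum_Jf_Jz_J\|_2\ge\Lambda_m(S)/2$ with probability at least $1/2$. We take the best of $N$ draws and let $v$ be the direction of $\sum_Jf_Jz_J$. All searches succeed except with probability $N2^{-N}$. There are $O(N^{2m})$ tuples, which gives the running time.

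\textbf{Progress of the filter.} Fix $m$, and call a tuple good if all its buckets are good. Write $y_{l,i}-y_{l,i'}=(y_{l,i}-\mu)-(y_{l,i'}-\mu)$ and expand $z_J$ into $2^m$ terms. By~\eqref{eq:good}, for every unit vector $v$,
\[
\sum_{J\ \mathrm{good}}|\ip{v}{z_J}|\le\Lambda^*:=\binom Mm2^mN^{2m}\cdot8R_m .
\]
So if $\Lambda_m(S)>4\Lambda^*$ and the search succeeds, the step deletes a bad bucket with probability at least $1/2$.

For the $T$ steps at order $m$, let $X_t=1$ if step $t$ deletes a bad bucket, or its search fails, or $\Lambda_m(S)\le4\Lambda^*$ already holds. Let $X_t=0$ otherwise. Each $X_t$ has conditional mean at least $1/2$ given the past. By Azuma--Hoeffding, $\sum_tX_t>T/4$ except with probability $e^{-T/8}$. At most $T/4$ steps can delete a bad bucket, so if all searches succeed then $\Lambda_m(S)\le4\Lambda^*$ at some step. Deletions never increase $\Lambda_m$. Hence, except with probability $N2^{-N}+\mm e^{-T/8}\le\delta/2$, the final sets satisfy
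\begin{equation}\label{eq:final}
\Lambda_m(S)\lesssim N^{2m}R_m\qquad\text{for all }m\le\mm.
\end{equation}

\textbf{The median.} Each step deletes at most two buckets from any group, so each group loses at most $N/4$ in total. The set $G_l$ of good buckets in $S_l$ therefore has $|G_l|\ge N/2$. Write $\hmu_l-\mu=\Delta_l+e_l$, where
\[
\Delta_l=\frac1{|S_l||G_l|}\sum_{i\in S_l}\sum_{i'\in G_l}(y_{l,i}-y_{l,i'}),\qquad
e_l=\frac1{|G_l|}\sum_{i\in G_l}(y_{l,i}-\mu).
\]
Let $A$ be a set of $m$ groups. Multiplying out, \eqref{eq:final} gives $\|\prod_{l\in A}\Delta_l\|_2\lesssim R_m$, and~\eqref{eq:good} gives $\|\prod_{l\in A}e_l\|_2\lesssim R_m$.

Let $\Delta_j^*$ be the $m$-th largest of $|\Delta_{1j}|,\dots,|\Delta_{Mj}|$, and define $e^*_j$ likewise. For $q=2m$,
\[
\|\Delta^*\|_q^q\le\sum_j\sum_{|A|=m}\prod_{l\in A}\Delta_{lj}^2=\sum_{|A|=m}\Big\|\prod_{l\in A}\Delta_l\Big\|_2^2\lesssim R_m^2,
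\]
and the same bound holds for $e^*$. In coordinate $j$, at most $2m-2<M/2$ groups have $|\hmu_{lj}-\mu_j|>\Delta_j^*+e_j^*$. The median thus satisfies $|\hmu_j-\mu_j|\le\Delta_j^*+e_j^*$, and
\[
\|\hmu-\mu\|_q\lesssim R_m^{1/m}\lesssim\sigma_q\sqrt{\frac Nn}+W_q\sqrt{\frac{\log(2pN)}n},
\]
where $\sigma_q=\sigma^{1-2/q}\|\Sigma\|_2^{1/q}$ and $W_q=(\sum_j\Sigma_{jj}^m)^{1/q}$.

If $N\le(2p)^2$, then $\log(2pN)\le3\log(2p)$. Otherwise $W_q^2\log(2pN)\le p\sigma_q^2\log(2pN)\lesssim\sigma_q^2N$, so the second term is absorbed by the first. Substituting the value of $N$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

For a small $\gamma>0$, fixed below, set
\[
k=\lceil n^{1-2\gamma}\rceil,\qquad B^4=n^{m+1-a-(3m+4)\gamma}.
\]
Since $m<a<m+1$, we have $1\le B^4\le n$ when $\gamma$ is small.

\subsubsection*{Part (a)}

Multiply every column by $(I+uu^T)^{-1/2}$. This map preserves degrees and fixes $f$. Under $\QQ$ the entries become i.i.d.\ standard Gaussian. Under $\PP$, given $f$, the columns become i.i.d.\ copies of a vector $x$ that is standard Gaussian on $f^\perp$ and has the independent component $\beta+\zeta/\sqrt2$ along $f$. Here $\beta\sim\nu$ and $\zeta\sim\cN(0,1)$.

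Let $h_t$ be the orthonormal Hermite polynomials and put $b_t=\E h_t(\beta+\zeta/\sqrt2)$. Their generating function gives
\[
\E\big[e^{\ip{\theta}{x}-\|\theta\|_2^2/2}\mid f\big]=\sum_t b_t\frac{\ip{\theta}{f}^t}{\sqrt{t!}}.
\]
Thus $\E[h_\alpha(x)\mid f]=b_t\sqrt{t!/\alpha!}\,f^\alpha$ for each multi-index $\alpha$ with $|\alpha|=t$. The quantity $\adv_D^2$ is the sum of the squared $\PP$-means of all Hermite basis polynomials of degree at most $D$. With $f'$ an independent copy of $f$, the multinomial theorem gives
\begin{equation}\label{eq:adv}
\adv_D^2=\sum_{t_1+\dots+t_p\le D}\E\ip{f}{f'}^{t_1+\dots+t_p}\prod_{j=1}^pb_{t_j}^2 .
\end{equation}

\textbf{Controlling the overlap.} We have $\ip{f}{f'}=(|S\cap S'|-\eta k)/((1-\eta)k)$. By Hoeffding's inequality for sampling without replacement, this is sub-Gaussian with variance proxy at most $1/k$. So $\E|\ip{f}{f'}|^t\le y^t$ for all $t\le D$, where $y=C\sqrt{D/k}$.

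\textbf{Controlling the coefficients.} Let $\psi_t(x)=\E(x+\mathrm i\zeta/\sqrt2)^t$. The formula $\sqrt{t!}\,h_t(x)=\E(x+\mathrm i\zeta)^t$ gives $\sqrt{t!}\,b_t=\E\psi_t(\beta)$. For $t\ge1$, the polynomial $\psi_t$ has degree $t$ and mean zero under $\cN(0,1/2)$. By Lemma~\ref{lem:nu}, $b_t=0$ for $1\le t\le2m+1$.

Minkowski's inequality gives $|\psi_t(x)|\le(|x|+\sqrt t)^t$. For $t\ge2m+2$, the form of $\nu$ then yields
\[
\sqrt{t!}\,|b_t|\le B^{-2m}(2B\sqrt t)^t+(2\sqrt t)^t\le2(2\sqrt t)^tB^{t-2m}.
\]
Since $t^t\le e^tt!$, we get $b_t^2\le4(4e)^tB^{2t-4m}$.

\textbf{Conclusion.} We have $B^4D/k\le n^{m-a}\to0$, so $4eB^2y\le1/2$ for large $n$. By~\eqref{eq:adv},
\[
\adv_D^2\le\Big(1+\sum_{t\ge2m+2}b_t^2y^t\Big)^p\le\exp\big(CpB^4(D/k)^{m+1}\big)\le\exp(Cn^{-\gamma}).
\]

\subsubsection*{Parts (b) and (c)}

\textbf{The null.} Under $\QQ$, the rows are i.i.d.\ $\cN(\theta,I)$ given $\theta\sim\cN(0,I/n)$. We have $\E\|\theta\|_q^q\lesssim pn^{-q/2}\le1$, so $\|\theta\|_q\le n^\rho$ with probability $1-o(1)$. On this event, $\|\hmu\|_q\le2n^\rho$ whenever the estimator succeeds.

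\textbf{Structure of the alternative.} Let
\[
W=I+uu^T-\tfrac12ff^T-\mathrm{diag}(\one_{S^c}).
\]
This matrix is the identity on zero-sum vectors supported in $S$, and is zero on zero-sum vectors supported in $S^c$. On the remaining plane, spanned by $u$ and $f$, it equals $2uu^T+\frac12ff^T-ee^T$, where
\[
e=\one_{S^c}/\sqrt{n-k}=\sqrt{1-\eta}\,u-\sqrt\eta\,f.
\]
Since $(1-\eta)/2+2\eta\le1$, the matrix $W$ is positive semidefinite. Every vector in its range is constant on $S^c$.

Column $j$ can therefore be written as $\beta_jf+w_j+g_j$, with independent $w_j\sim\cN(0,W)$ and $g_j\sim\cN(0,\mathrm{diag}(\one_{S^c}))$. On $S^c$, the vector $\beta_jf+w_j$ takes a single value
\[
\mu_j=-\beta_j\sqrt{\frac{\eta}{(1-\eta)n}}+w_j',
\]
where $w_j'$ is centered Gaussian with variance $e^TWe/(n-k)=(1-3\eta/2)/(n-k)\le1/n$. Condition on $\mathcal F=(S,\beta,w)$. The rows outside $S$ are then i.i.d.\ $\cN(\mu,I)$, and the rows in $S$ are fixed vectors $o_1,\dots,o_k$.

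\textbf{The mean is large.} As for $\theta$, we have $\|w'\|_q\le n^\rho$ with probability $1-o(1)$. Since $pB^{-2m}\to\infty$, with probability $1-o(1)$ at least $c_mpB^{-2m}/2$ of the $\beta_j$ equal $\pm B$. Using $\eta\ge n^{-2\gamma}$ and $q-2m=2(1-\lambda)$, we get
\[
\|\beta\|_q^q(\eta/n)^{q/2}\gtrsim n^{\kappa-C\gamma},\qquad
\kappa=a+\frac{(1-\lambda)(m+1-a)}2-\frac q2=\frac{(1+\lambda)(a-a^*)}2 .
\]
By assumption $q\rho<\kappa$, so we can fix $\gamma$ with $q\rho<\kappa-C\gamma$. Then $\|\mu\|_q>3n^\rho$ with probability $1-o(1)$. On this event, $\|\hmu\|_q>2n^\rho$ whenever $\|\hmu-\mu\|_q\le n^\rho$.

Given $\mathcal F$, the data are a $(k/n)$-corrupted sample from $\cN(\mu,I)$, and $k/n\le n^{-\gamma}$ for large $n$. This proves (c).

\textbf{Removing the adversary.} For (b), note that $\E\|\beta_jf+w_j\|_2^2=1/2+\mathrm{tr}\,W=k+1$. Since $k\le n-k$,
\[
\sum_i\|o_i-\mu\|_2^2\le2\sum_j\|\beta_jf+w_j\|_2^2.
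\]
By Markov's inequality, this is at most $pn^2$ with probability $1-o(1)$. Fix such an $\mathcal F$, put $\pi=1/(2pn^2)$, and define
\[
P=(1-2k\pi)\,\cN(\mu,I)+\pi\sum_{i=1}^k(\delta_{o_i}+\delta_{2\mu-o_i}).
\]
This distribution has mean $\mu$ and covariance at most $2I$.

Consider the event that, in a sample from $P$, the rows in $S$ come from the atoms $o_1,\dots,o_k$ in order, and all other rows come from the Gaussian component. It has probability $\pi^k(1-2k\pi)^{n-k}\ge\pi^k/2$. Conditional on it, the sample has law $\PP(\cdot\mid\mathcal F)$. The guarantee of the estimator for $P$ therefore gives
\[
\PP\big(\|\hmu-\mu\|_q>n^\rho\mid\mathcal F\big)\le2\exp\big(k\log(2pn^2)-n^{1-\gamma}\big)=o(1).
\]
This proves (b). \qed

\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:stat}}

Run $\textsc{Clip}(1,N,N)$ with $N=\lceil C(\epsilon n+\log(2p/\delta))\rceil$. Let $V$ be the unit ball of the norm dual to $\ell_q$, and put $r=s(1+p^{1/q}/\sqrt N)$. Every $v\in V$ has $\|v\|_2\le1$ and $\|v\|_1\le p^{1/q}$.

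Fix an admissible box and write $c_i=\xi_i-t_i$ for the projections onto it. As in~\eqref{eq:tails}, $\E|t_{ij}|\le s/\sqrt N$. Hence $\E|\ip{v}{c_i}|\le r$ for all $v\in V$. By symmetrization and contraction, with independent signs $\varepsilon_i$,
\[
\E\sup_{v\in V}\frac1N\sum_i|\ip{v}{c_i}|\le r+2\,\E\Big\|\frac1N\sum_i\varepsilon_ic_i\Big\|_q .
\]
Each coordinate of the last average has variance at most $s^2/N$, and its summands are bounded by $9s/\sqrt N$. By Bernstein's inequality its $L_q$ norm is $O(s/\sqrt N)$, so the right side is $O(r)$.

Now apply Markov's inequality and Lemma~\ref{lem:good}, with $M=\mm=1$ and $\beta=1/4$. With probability at least $1-\delta$, there is a set $G$ of at least $3N/4$ buckets with $\Phi(G,\mu)\lesssim Nr$, where
\[
\Phi(G,\theta)=\sup_{v\in V}\sum_{i\in G}|\ip{v}{y_i-\theta}|.
\]
Let $(\widehat G,\hmu)$ minimize $\Phi$ subject to $|\widehat G|\ge3N/4$. Then $|G\cap\widehat G|\ge N/2$, and the triangle inequality gives
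\[
\tfrac N2\|\hmu-\mu\|_q\le\Phi(G,\mu)+\Phi(\widehat G,\hmu)\lesssim Nr .
\]
Finally, $s\lesssim\sigma\sqrt{N/n}$ and $\log(2p)\lesssim p^{2/q}$, so $r\lesssim\opt$. \qed

\subsection{Proof of Lemma~\ref{lem:nu}}

The moments of orders $0,\dots,2m+1$ of the two atoms together lie in $[0,c_m]$, because the odd ones vanish. The linear map sending a polynomial $h$ of degree at most $2m+1$ to $(\int_{-1}^1x^th(x)\,dx)_{t\le2m+1}$ is invertible. So some such $h$ has the same moments as the atoms, and $\sup_{[-1,1]}|h|\le Cc_m$. Choose $c_m$ so that this is at most $1/5$. The density of $\cN(0,1/2)$ is at least $e^{-1}/\sqrt\pi>1/5$ on $[-1,1]$. Thus $\nu$ is nonnegative, has mass one, and has the required moments. \qed

\subsection{Proofs of Corollaries~\ref{cor:heavy}, \ref{cor:huber} and~\ref{cor:interp}}

The first two follow from Theorem~\ref{thm:main}, since $\Sigma_{jj}\le\|\Sigma\|_2\le\sigma^2$. For the third, take $\sigma=1$ and let $e=\hmu-\mu$. Since $m\le a\le m+1$, Theorem~\ref{thm:main} gives
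\[
\|e\|_{2m}^{2m}\lesssim n^{a-m}\log^mn,\qquad \|e\|_{2m+2}^{2m+2}\lesssim\log^{m+1}n.
\]
As $q=2m\lambda+(2m+2)(1-\lambda)$, H\"older's inequality yields $\|e\|_q^q\lesssim n^{\lambda(a-m)}\log^{q/2}n$. \qed

\end{document}
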